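\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Damage probabilities and the output of a dam]{When do the
damage probabilities of a dam determine its output distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Abramov's dam with Poisson input, capacity $L$ and
state-dependent output. Let $p_1$ and $p_2$ be the probabilities of
damage at the lower and upper levels, and let $B_1$ be the
distribution of the time between unit departures in the normal state.
Can two different distributions $B_1$ give, at one capacity, the same
$p_1$ and $p_2$ for every input rate? For distributions on
$(0,\infty)$ with finite mean, we prove that this is impossible if
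$L\le7$ and possible for every $L\ge8$. In the latter case the two
distributions may even have different variances. For $L\ge8$ we find a
critical exponent $a_L\in(0,1)$: the condition $B_1(x)=O(x^a)$ as
$x\downarrow0$ guarantees uniqueness if $a>a_L$, and does not if
$a<a_L$. Data from two different capacities always determine $B_1$.
The same results hold for the loss probabilities of the $M/GI/1$ and
$GI/M/1$ queues with finite buffers.
\end{abstract}
\maketitle

\section{\bf Introduction}
This paper concerns the dam introduced by Abramov \cite{A07}. Units of
water enter at the points of a Poisson process of rate $\lambda$. The
dam has a lower and an upper level, and the distance $L\ge1$ between
them is its \emph{capacity}. Between these levels the time needed to
release a unit has distribution $B_1$. Above the upper level it has
distribution $B_2$, and at the lower level nothing is released. Both
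extremes cause damage.

The control problem of \cite{A07} is to minimize a weighted sum of the
two damage probabilities as $L\to\infty$. Its solution, obtained under
a third moment condition, involves $B_1$ through two moments only. The
model was later extended to compound Poisson input and level-dependent
costs \cite{A19}, and related asymptotic results for loss systems are
surveyed in \cite{A10}. This insensitivity appears in the limit. We
ask whether anything of it is exact at a fixed capacity.

In queueing language, there is one server, and a service has
distribution $B_1$ if it starts with at most $L$ customers present,
and $B_2$ otherwise. Let $p_1$ be the long-run fraction of idle time,
and $p_2$ the long-run fraction of time spent on services of type
$B_2$. Write $b_i$ for the mean of $B_i$ and $\rho_i=\lambda b_i$. The
system is stable when $\rho_2<1$. (The stationary probability of more
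than $L$ customers is $p_2/\rho_2$, so it could replace $p_2$ in
everything below.)

\emph{Throughout, all service distributions are concentrated on
$(0,\infty)$ and have finite mean, and $B_2$ is fixed.} Two choices of
$B_1$ are called \emph{$L$-equivalent} if at capacity $L$ they give the
same pair $(p_1,p_2)$ for every $\lambda\in(0,1/b_2)$. A distribution
is \emph{determined at capacity $L$} if it is $L$-equivalent only to
itself. Our question is: \emph{is every distribution determined?}

We know of no earlier treatment of this question, for the dam or for
the finite-buffer $M/GI/1$ queue to which it reduces. With no waiting
room the loss probability depends on the mean alone
(Sevast'yanov \cite{Se}). With one waiting place it gives the Laplace
transform of the service time at once. For general buffers, Miyazawa
\cite{Mi} compared the loss probabilities of ordered distributions,
and Abramov \cite{A09} bounded loss characteristics from a sample of
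service times. These are results on the direct problem. Classical
identifiability theorems, such as that of Ross \cite{Ro}, use an
observed path of the queue; see also the survey \cite{ANT}. Here only
long-run averages are observed, and the input rate varies.

The answer has three parts.
\smallskip

$\bullet$ Every distribution is determined if and only if $L\le7$. For
each $L\ge8$ even the variance can fail to be determined.
\smallskip

$\bullet$ For $L\ge8$, failure requires much mass near zero, and we
find the critical power of $x$ for $B_1(x)$.
\smallskip

$\bullet$ Any two different capacities together determine the
distribution.
\smallskip

\noindent All three parts come from the zeros of one polynomial, the
numerator of the Pad\'e approximant of type $(L-1,1)$ to the
exponential function.

Section 2 reduces equivalence to a system of differential equations in
$\lambda$. Section 3 studies this system as $\lambda\to\infty$ and
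proves the uniqueness theorems. Section 4 constructs equivalent
distributions. The main result, Theorem \ref{main}, is stated in
Section 5, and Section 6 contains concluding remarks.

\section{\bf The state-dependent queue and a differential equation for
its busy period}
Write $B$ for $B_1$ and $\widehat B$ for its Laplace--Stieltjes
transform. Let $Q_L=Q_L(\lambda)$ be the expected number of services
of type $B$ in a busy period. By \cite[Sections 2 and 3]{A07},
\begin{equation}\label{p}
p_1=\frac{1-\rho_2}{1+(\rho_1-\rho_2)Q_L},\qquad
p_2=\rho_2\,\frac{1+(\rho_1-1)Q_L}{1+(\rho_1-\rho_2)Q_L},
\end{equation}
where $Q_0=1$ and
\begin{equation}\label{rec}
Q_m=\sum_{j=0}^m r_jQ_{m-j+1},\qquad
r_j=\int_0^\infty\ee^{-\lambda x}\frac{(\lambda x)^j}{j!}\,\dd B(x).
\end{equation}
The number $Q_m$ is also the expected number of services in a busy
period of the $M/GI/1$ queue with $m$ waiting places. It is analytic
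in $\lambda>0$ and nondecreasing in $m$, and it tends to
$1/(1-\rho_1)$ as $m\to\infty$ if $\rho_1<1$
\cite[pp.~22--23]{Ta}.

\begin{lem}\label{eq}
Two distributions are $L$-equivalent if and only if they have the same
function $Q_L$ on $(0,\infty)$. For this it suffices that $(p_1,p_2)$
agree on some interval of input rates. Equivalent distributions have
the same mean.
\end{lem}

\begin{proof}
By \eqref{p}, $Q_L=(1-p_2/\rho_2)/p_1$, and equality on an interval
extends by analyticity. Conversely, for small $\lambda$ we have
$1/\widehat B(\lambda)=Q_1\le Q_L\le1/(1-\rho_1)$, so
$Q_L=1+b_1\lambda+o(\lambda)$. Thus $Q_L$ determines $b_1$, and then
$p_1$ and $p_2$.
\end{proof}

Since $Q_1=1/\widehat B$, every distribution is determined at capacity
1. From now on $n=L-1\ge1$ and $(n)_i=n(n-1)\cdots(n-i+1)$. Define
$k=k_B$ by
\[
\widehat B(\lambda)=\frac1{1+\lambda k(\lambda)},
\]
and put $h_i(u,v)=u^i+u^{i-1}v+\dots+v^i$.

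\begin{lem}\label{ode}
Distributions $B$ and $G$ are $L$-equivalent if and only if
$w_0=(k_G-k_B)/\lambda$ is the first component of a solution
$w=(w_0,\dots,w_{n-1})$ on $(0,\infty)$ of the system
\begin{equation}\label{sys}
w_{i-1}'=-w_i+(n)_i\,h_i(k,k+\lambda w_0)\,w_0,\qquad i=1,\dots,n,
\end{equation}
where $k=k_B$ and $w_n=0$.
\end{lem}

\begin{proof}
Put $s=\lambda(1-z)$. For small $z$, \eqref{rec} gives
\[
\sum_{m\ge0}Q_{m+1}z^m=\frac1{\widehat B(s)-z}
=\frac{1+sk(s)}{(1-z)(1-\lambda zk(s))}
=\frac1{1-z}+\sum_{i\ge0}\lambda^{i+2}z^i\,\frac{k(s)^{i+1}}{s}.
\]
The coefficient of $z^n$ is
\[
Q_L=1+\frac{\lambda^{n+2}}{n!}\sum_{i=0}^n(n)_i
\Big(-\frac{\dd}{\dd\lambda}\Big)^{n-i}\,
\frac{k(\lambda)^{i+1}}{\lambda}.
\]
Now $k_G^{i+1}-k_B^{i+1}=\lambda w_0h_i$ with $h_i=h_i(k_B,k_G)$.
Define $w_i=-w_{i-1}'+(n)_ih_iw_0$ successively for $i=1,\dots,n$. The
two functions $Q_L$ then differ by $\lambda^{n+2}w_n/n!$.
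\end{proof}

We shall rescale \eqref{sys}. For a smooth nonvanishing function
$\ell(\lambda)$ put
\begin{equation}\label{scale}
\dd t=\ell\,\dd\lambda,\qquad X_i=\lambda\,\ell^{-i-1}w_i .
\end{equation}
With a dot for $\dd/\dd t$ and $X_n=0$, the system becomes
\begin{equation}\label{X}
\dot X_{i-1}=-X_i+(n)_i\,h_i\Big(\frac k\ell,\frac k\ell+X_0\Big)X_0
+\Big(\frac1{\lambda\ell}-\frac{i\,\ell'}{\ell^2}\Big)X_{i-1}.
\end{equation}
In our applications its limiting form is $\dot X=-AX$, where
\[
(AX)_{i-1}=X_i-c_iX_0,\qquad c_i=(i+1)(n)_i .
\]
The equation $AX=yX$ reads $X_i=yX_{i-1}+c_iX_0$. Hence the
eigenvalues of $A$ are the zeros of
\begin{equation}\label{P}
P_n(y)=\sum_{i=0}^nc_iy^{n-i}=n!\sum_{j=0}^n(n+1-j)\frac{y^j}{j!},
\end{equation}
and each zero $y$ has an eigenvector $e_y$ whose first component is 1.

\section{\bf Asymptotic analysis of equivalent distributions as
$\lambda$ increases to infinity}
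We begin with the zeros of $P_n$. The following result is known.

\begin{lem}\label{irr}
(Hajir \cite{H95}; also \cite[Theorem 1.4]{H09} with $r=1$.) For every
$n\ge1$ the polynomial \eqref{P} is irreducible over $\mathbb Q$.
\end{lem}

So the zeros of $P_n$ are simple, and $P_n$ and $P_m$ have no common
zero if $n\ne m$. The location of the zeros of Pad\'e approximants to
$\ee^y$ was studied by Saff and Varga \cite{SV75,SV78}. The fact we
need has a short direct proof.

\begin{lem}\label{hur}
If $n\le6$, all zeros of $P_n$ have negative real part. If $n\ge7$,
some zero has positive real part.
\end{lem}

\begin{proof}
We use Routh's scheme \cite[Chapter XV]{Ga}:
\[
R_{0,j}=c_{2j},\quad R_{1,j}=c_{2j+1},\quad
R_{m+1,j}=R_{m-1,j+1}-\frac{R_{m-1,0}}{R_{m,0}}R_{m,j+1}.
\]
The Hurwitz determinants are $\Delta_m=R_{1,0}\cdots R_{m,0}$, and
$R_{n,0}=c_n$. All zeros have negative real part if and only if
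$\Delta_1,\dots,\Delta_n>0$. By continuity, a negative $\Delta_m$
forces a zero with positive real part. The recursion gives
$R_{1,0}=2n$ and
\begin{gather*}
R_{2,j}=\frac{(j+1)(n+2j+4)(n)_{2j+2}}{n},\qquad
R_{3,j}=\frac{4(j+1)(j+2)(2j+7)(n)_{2j+3}}{(n-1)(n+4)},\\
R_{4,0}=\tfrac17(n-1)(n-3)(264+56n-13n^2),
\end{gather*}
where row $m$ is used only for $n\ge m$. The last quadratic is
positive for $1\le n\le7$ and negative for $n\ge8$. This settles
$n\le5$ and $n\ge8$. In the remaining cases $R_{1,0},\dots,R_{5,0}$
are
\[
12,\ 50,\ \tfrac{672}5,\ \tfrac{1980}7,\ \tfrac{7872}{11}\quad(n=6),
\qquad
14,\ 66,\ \tfrac{1960}{11},\ \tfrac{456}7,\ -\tfrac{750960}{19}
\quad(n=7).\qedhere
\]
\end{proof}

For $L\ge8$ define
\begin{equation}\label{aL}
\vartheta_L=\min\{|\arg y|:P_{L-1}(y)=0\},\qquad
a_L=1-\frac{2\vartheta_L}{\pi}.
\end{equation}
The coefficients of $P_n$ are positive, so it has no zero in
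$[0,\infty)$. Together with Lemma \ref{hur} this gives $0<a_L<1$.

Write $X=\sum_yZ_ye_y$ and $|X|^2=\sum_y|Z_y|^2$, the sums being over
the zeros of $P_n$. Parts (a) and (b) of the next lemma are a form of
Perron's theorem (see \cite[Chapter X]{Ha}). Part (d) uses the
classical Sturm--Hurwitz device of repeated integration.

\begin{lem}\label{per}
Let $X$ be a nonzero real solution of $\dot X=(-A+E(t))X$, $t\ge0$,
where $E$ is continuous and $E(t)\to0$. Then there is a number
$\sigma$, the real part of a zero of $P_n$, with the following
properties.

{\rm(a)} $\log|X(t)|=-\sigma t+o(t)$.

{\rm(b)} Every sequence $t_j\to\infty$ has a subsequence along which
$X_0(t_j+u)/|X(t_j)|$ converges, locally uniformly in $u$, to a real
function $\sum_{\Re y=\sigma}\xi_y\ee^{-yu}$ with $\sum|\xi_y|^2=1$.

{\rm(c)} For large $t$, the ratio $\max_{[t,t+1]}|X_0|\big/|X(t)|$
lies between two positive constants.

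{\rm(d)} If $\omega=\min\{|\Im y|:P_n(y)=0,\ \Re y=\sigma\}$ is
positive, then $X_0$ has at least $(\omega/\pi-o(1))t$ zeros in
$(0,t)$.
\end{lem}

\begin{proof}
Let $s$ be a real number different from all $\Re y$, and put
$q(t)=\sum_{\Re y<s}|Z_y|^2/|X|^2$. Since $\dot Z_y=-yZ_y+o(|X|)$, we
have $\dot q\ge gq(1-q)-o(1)$ for some $g>0$. For any
$\varepsilon>0$ and all large $t$, $\dot q$ therefore exceeds a
positive constant whenever $\varepsilon\le q\le1-\varepsilon$. So $q$
tends to 0 or to 1. Varying $s$, we find $\sigma$ such that
$Z_y=o(|X|)$ whenever $\Re y\ne\sigma$. The derivative of $\log|X|$
then tends to $-\sigma$, which proves (a). For (b), choose a
subsequence along which $X(t_j)/|X(t_j)|$ converges, and use
continuous dependence on initial values and coefficients. No limit in
(b) vanishes identically on $[0,1]$, so (c) follows.

For (d), let $\mathcal F$ be the compact set of all real functions of
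the form in (b). If $f\in\mathcal F$, then $\ee^{\sigma u}f(u)$ is a
trigonometric sum with frequencies at least $\omega$. Integrate it
termwise $m$ times, with $m$ so large that the amplitude of the lowest
frequency present exceeds the sum of the other amplitudes. The result
has at least $\omega U/\pi-2$ sign changes in $(0,U)$. Each
differentiation loses at most one sign change. Hence, given
$\varepsilon>0$, there is $U_f$ such that $f$ has more than
$(\omega/\pi-\varepsilon)U_f$ sign changes in $(0,U_f)$. So does every
function uniformly close enough to $f$ on $[0,U_f]$.

By compactness and (b), there is a finite set of lengths with the
following property: for every large $t$, one of them, $U$, is such
that $X_0$ has more than $(\omega/\pi-\varepsilon)U$ zeros in
$(t,t+U)$. Placing these intervals end to end proves (d).
\end{proof}

\begin{lem}\label{app}
Let $B\ne G$ be $L$-equivalent, $L\ge2$. In \eqref{scale} take
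$\ell=k_B$ and $t(\lambda)=\int_1^\lambda k_B$. Then $X$ satisfies the
assumptions of Lemma \ref{per}, and $\sigma\ge0$. Moreover, as
$\lambda\to\infty$,
\begin{equation}\label{delta}
\frac{\dd\log\lambda}{\dd t}\to0,\qquad
|\widehat B(\lambda)-\widehat G(\lambda)|=|X_0|\,\ee^{o(t)}.
\end{equation}
\end{lem}

\begin{proof}
Since $B$ has no atom at zero, each $r_j\to0$ as $\lambda\to\infty$,
by dominated convergence. By \eqref{rec} and the monotonicity of $Q_m$
in $m$, $r_0Q_{m+1}/Q_m\to1$. Hence $Q_L\sim\widehat B^{-L}$. The same
holds for $G$, so $\widehat G\sim\widehat B$ and
\[
X_0=\frac{k_G}{k_B}-1
=\frac{\widehat B-\widehat G}{\widehat G\,(1-\widehat B)}\to0 .
\]
Since $r_0=\widehat B$ and $r_1=-\lambda\widehat B'$, we have
\[
\frac{\dd\log\lambda}{\dd t}=\frac1{\lambda k}=\frac{r_0}{1-r_0},\quad
\frac{k'}{k^2}=\frac{r_1}{(1-r_0)^2}-\frac{r_0}{1-r_0},\quad
\frac{\dd\log\widehat B}{\dd t}=-\frac{r_1}{1-r_0}.
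\]
All three quantities tend to zero. This proves that $t\to\infty$, that
\eqref{delta} holds, and that \eqref{X} has the form
$\dot X=(-A+o(1))X$. The solution is nonzero because $B\ne G$. If
$\sigma<0$, then parts (a) and (c) of Lemma \ref{per} would make $X_0$
unbounded.
\end{proof}

We now obtain three uniqueness theorems.

\begin{thm}\label{small}
If $1\le L\le7$, every distribution is determined at capacity $L$.
\end{thm}

\begin{proof}
The case $L=1$ was noted above. For $2\le L\le7$, Lemma \ref{hur}
excludes the conclusion $\sigma\ge0$ of Lemma \ref{app}.
\end{proof}

\begin{thm}\label{two}
If $B$ and $G$ are $L$-equivalent and $L^*$-equivalent, where
$1\le L<L^*$, then $B=G$.
\end{thm}

\begin{proof}
Suppose $B\ne G$, so that $L\ge2$. Lemma \ref{app} gives solutions $X$
and $X^*$ with the same variable $t$ and the same first component
$k_G/k_B-1$. By Lemma \ref{per}(c), $|X(t)|/|X^*(t)|$ stays between
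positive constants. Apply part (b) to both solutions along a common
subsequence on which this ratio converges. We find that a nonzero
combination of the functions $\ee^{-yu}$ with $P_{L-1}(y)=0$ equals a
combination of those with $P_{L^*-1}(y)=0$. The two polynomials then
have a common zero, contrary to Lemma \ref{irr}.
\end{proof}

\begin{thm}\label{exp}
Let $L\ge8$. If $\liminf_{x\downarrow0}B(x)/x^a<\infty$ for some
$a>a_L$, then $B$ is determined at capacity $L$.
\end{thm}

\begin{proof}
We may assume $a<1$. Suppose that $G\ne B$ is $L$-equivalent to $B$,
and put $\delta=\widehat B-\widehat G$. We show that $\delta$ has too
many zeros for its rate of decay. Use the notation of Lemmas \ref{per}
and \ref{app}. Since $\sigma\ge0$, we have $\omega>0$, and \eqref{aL}
gives
\begin{equation}\label{upper}
\sigma\le\omega\cot\vartheta_L=\omega\tan(\pi a_L/2).
\end{equation}
Let $\lambda_1<\lambda_2<\dots$ be the zeros of $\delta$ in
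$(1,\infty)$, with counting function $N(\lambda)$. By Lemma
\ref{per}(d),
\begin{equation}\label{N}
N(\lambda)\ge(\omega/\pi-o(1))\,t(\lambda).
\end{equation}
The function $\delta$ is holomorphic and bounded by 2 in the right
half-plane. The Blaschke condition and division by Blaschke factors
give $\sum1/\lambda_j<\infty$ and
\begin{equation}\label{bl}
\sum_jH(\lambda/\lambda_j)\le\log2-\log|\delta(\lambda)|,\qquad
H(u)=\log\frac{1+u}{|1-u|}\ge0 .
\end{equation}

Let $\gamma=\limsup_{\lambda\to\infty}\log t(\lambda)/\log\lambda$.
Since $N(\lambda)=O(\lambda)$, \eqref{N} gives $\gamma\le1$. Next,
$\widehat B(\lambda)\le B(x)+\ee^{-\lambda x}$. Taking
$\lambda=x^{-1}\log(1/x)$, we get
$\widehat B(\lambda)\le\lambda^{-a+o(1)}$ along a sequence
$\lambda\to\infty$. Also
$t(2\lambda)\ge(1/\widehat B(\lambda)-1)\log2$. Hence
$a\le\gamma\le1$.

Fix a small $\varepsilon>0$ and put
$H_\varepsilon(u)=\inf_{1\le v\le1+\varepsilon}H(uv)$. By
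\eqref{delta} and Lemma \ref{per}(a),(c), for every large $\lambda$
the interval $[\lambda,(1+\varepsilon)\lambda]$ contains a point at
which $\log2-\log|\delta|\le(\sigma+\varepsilon)t(\lambda)$. So
\eqref{bl} yields, for some $\Lambda>1$,
\begin{equation}\label{He}
\sum_jH_\varepsilon(\lambda/\lambda_j)\le(\sigma+\varepsilon)
t(\lambda),\qquad\lambda\ge\Lambda .
\end{equation}
For $R>1$ put
\[
W_R(\lambda)=\min\{\lambda^{-\gamma+\varepsilon},
R^{2\varepsilon}\lambda^{-\gamma-\varepsilon}\},\qquad
I_R=\int_1^\infty t(\lambda)W_R(\lambda)\frac{\dd\lambda}\lambda .
\]
By the definition of $\gamma$ and the monotonicity of $t$, $I_R$ is
finite and $I_R\to\infty$ as $R\to\infty$. Integrate \eqref{He}
against $W_R(\lambda)\,\dd\lambda/\lambda$, and use
$W_R(\lambda_ju)\ge W_R(\lambda_j)u^{-\gamma}
\min\{u^\varepsilon,u^{-\varepsilon}\}$. We obtain
\[
D_\varepsilon\sum_{\lambda_j\ge\Lambda/\varepsilon}W_R(\lambda_j)
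\le(\sigma+\varepsilon)I_R,\qquad
D_\varepsilon=\int_\varepsilon^\infty H_\varepsilon(u)
\min\{u^\varepsilon,u^{-\varepsilon}\}\frac{\dd u}{u^{\gamma+1}} .
\]
On the other hand, by \eqref{N},
\[
\sum_jW_R(\lambda_j)=-\int_1^\infty N\,W_R'\,\dd\lambda
\ge(\gamma-\varepsilon)(\omega/\pi-\varepsilon)I_R-O(1),
\]
with $O(1)$ uniform in $R$. The terms with
$\lambda_j<\Lambda/\varepsilon$ also contribute $O(1)$. Let
$R\to\infty$, and then $\varepsilon\to0$ using Fatou's lemma. This
gives
\[
\sigma\ge\frac{\gamma\omega}\pi\int_0^\infty
H(u)\frac{\dd u}{u^{\gamma+1}}
=\frac{\gamma\omega}\pi\sum_{m=1,3,5,\dots}\frac4{m^2-\gamma^2}
=\omega\tan\frac{\pi\gamma}2,
\]
where the value is $+\infty$ if $\gamma=1$. Since $\gamma>a_L$, this
contradicts \eqref{upper}.
\end{proof}

\section{\bf Further asymptotic analysis: construction of equivalent
distributions}
The preceding proof shows where to look for examples. If $B(x)$ is of
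order $x^a$, then $t$ is of order $\lambda^a$. A solution behaving
like $\ee^{-yt}$ decays throughout the right half-plane when
\begin{equation}\label{adm}
|\arg y|<\pi(1-a)/2 .
\end{equation}
We must turn such a solution into an exact solution of \eqref{sys},
and show that the result comes from a positive density.

Fix $L\ge8$ and $0<a<a_L$. Call a zero of $P_n$ \emph{admissible} if
it satisfies \eqref{adm}. The admissible zeros form conjugate pairs,
and their number $d$ is at least 2. Choose $\pi/2<\alpha<\beta<\pi$
such that $\phi=a\beta$ satisfies $|\arg y|+\phi<\pi/2$ for all
admissible $y$. Choose $\kappa>0$ such that
\begin{equation}\label{kappa}
\Re\big((y-\kappa)\ee^{\ii\theta}\big)\ge\kappa\qquad
\text{for admissible $y$ and $|\theta|\le\phi$.}
\end{equation}
Let $\Omega$ be the closed sector $|\arg(\lambda+1)|\le\alpha$,
including its vertex $-1$. Let $\mathcal U$ be the space of functions
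$u$ that are holomorphic inside $\Omega$ and real on $(-1,\infty)$,
whose derivatives of orders $0,\dots,n$ are continuous on $\Omega$,
and for which
\[
\|u\|=\max_{0\le j\le n}\ \sup_\Omega\,(1+|\lambda|)^3
|u^{(j)}(\lambda)|<\infty .
\]
Call a function $k$ \emph{regular} if it is holomorphic off
$(-\infty,-1]$ and real on $(-1,\infty)$, its derivatives of orders
$0,\dots,n-1$ extend continuously to $\Omega$, and
$k(\lambda)\sim K\lambda^{a-1}$ for some $K>0$, uniformly as
$\lambda\to\infty$ in $|\arg\lambda|\le\beta$.

Let $V$ have density $C_0v^{a-1}(1-v)^{n-1/2}$ on $(0,1)$. In this
section $B$ is the distribution of the product of $V$ and an
independent exponential variable of mean 1. Its density is
\[
f(x)=\mathbf E\,V^{-1}\ee^{-x/V}
=C_0\ee^{-x}\int_0^\infty s^{n-1/2}(1+s)^{1/2-n-a}\ee^{-xs}\,\dd s .
\]
Thus $f(x)$ is asymptotic to a positive multiple of $x^{a-1}$ as
$x\downarrow0$, and of $\ee^{-x}x^{-n-1/2}$ as $x\to\infty$.

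\begin{lem}\label{pos}
The function $k_B$ is regular. If $u\in\mathcal U$ and $\|u\|$ is
small enough, then $k_B+u=k_G$ for a distribution $G$ with density
$f+g$, where
\begin{equation}\label{g}
|g(x)|\le C\|u\|\,\ee^{-x}(1+x)^{-n-1/2}.
\end{equation}
\end{lem}

\begin{proof}
The transform $\widehat B(\lambda)=\mathbf E(1+\lambda V)^{-1}$ is
holomorphic off $(-\infty,-1]$. It is positive on $[-1,\infty)$ and
nonreal off the real axis, so it has no zeros. The substitution
$v=s/|\lambda|$ and dominated convergence give
$\widehat B(\lambda)\sim C_0\pi\lambda^{-a}/\sin\pi a$, uniformly in
$|\arg\lambda|\le\beta$. On $\Omega$ we have
\[
|1+\lambda v|\ge\cos(\alpha/2)\,(1-v+|\lambda+1|v).
\]
Differentiating under the expectation, we see that $\widehat B^{(j)}$
is bounded and continuous on $\Omega$ for $j<n$, and that
$|\widehat B^{(n)}(\lambda)|\le C(1+|\lambda+1|^{-1/2})$. In
particular, $k_B$ is regular.

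For small $\|u\|$ put
\[
\delta=\frac1{1+\lambda(k_B+u)}-\widehat B
=-\frac{\lambda u\widehat B^2}{1+\lambda u\widehat B}.
\]
For $j<n$, $\delta^{(j)}$ is continuous on $\Omega$ and bounded by
$C\|u\|(1+|\lambda|)^{-2}$. Also
$|\delta^{(n)}|\le C\|u\|\,|\lambda+1|^{-1/2}$. Define
\[
g(x)=\frac1{2\pi\ii}\int_{\partial\Omega}\ee^{\lambda x}
\delta(\lambda)\,\dd\lambda,\qquad x>0,
\]
with the boundary traversed upwards. Then $g$ is real and
$|g(x)|\le C\|u\|\ee^{-x}$. By Fubini's theorem and Cauchy's formula,
its Laplace transform is $\delta$. Integrate by parts $n$ times; the
boundary terms at $-1$ from the two rays cancel. We get
\[
|g(x)|\le C\|u\|\,x^{-n}\ee^{-x}\int_0^\infty
\ee^{-sx|\cos\alpha|}s^{-1/2}\,\dd s
\le C'\|u\|\,\ee^{-x}x^{-n-1/2}.
\]
This proves \eqref{g}. Hence $f+g>0$ for small $\|u\|$, and
$\int g=\delta(0)=0$.
\end{proof}

For a regular $k$ we use \eqref{scale} with $\ell=K\lambda^{a-1}$ and
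$t=K\lambda^a/a$. The linearization of \eqref{sys} at $w=0$ is
\begin{equation}\label{lin}
w'=M(k)w,\qquad (M(k)w)_{i-1}=-w_i+c_ik^iw_0 .
\end{equation}
A real solution of \eqref{lin} on $[0,\infty)$ is called
\emph{decaying} if its rescaling satisfies $X(t)=O(\ee^{-\kappa t})$.
Below, $\zeta=(\zeta_y)$ is a vector indexed by the admissible zeros,
with $\zeta_{\bar y}=\overline{\zeta_y}$. These vectors form a real
space of dimension $d$. The next proof is the Lyapunov--Perron
construction of a stable manifold, carried out in a complex sector.

\begin{lem}\label{man}
Let $k$ be regular.

{\rm(a)} For all small $\zeta$, system \eqref{sys} has a solution
$w^\zeta$ on $\Omega$ with $\lambda w_0^\zeta\in\mathcal U$ and
$\|\lambda w_0^\zeta\|\le C|\zeta|$. Different $\zeta$ give different
functions $w_0^\zeta$.

{\rm(b)} System \eqref{lin} has a nonzero decaying solution. If every
zero with positive real part is admissible, then for each decaying
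solution $w$ there is $\zeta$ such that
$w^{s\zeta}(0)=s\,w(0)+O(s^2)$ as $s\to0$.
\end{lem}

\begin{proof}
(a) For $T>0$ let
$\Sigma=\{T+s\ee^{\ii\theta}:s\ge0,\ |\theta|\le\phi\}$. Its points
correspond to values of $\lambda$ with $|\arg\lambda|\le\beta$. In the
coordinates $Z_y$, system \eqref{X} reads
\[
\dot Z_y=-yZ_y+F_y(t,Z).
\]
Here $F$ is a polynomial in $Z$ with bounded holomorphic coefficients,
and $F(t,0)=0$. Its linear part tends to zero as $t\to\infty$, because
$k/\ell\to1$ and the last coefficient in \eqref{X} is $O(1/|t|)$. So
the Lipschitz constant of $F$ on $|Z|\le\varrho$ is as small as we
wish, uniformly on $\Sigma$, if $T$ is large and $\varrho$ is small.

For a zero $y$ that is not admissible, put $\theta_y=0$ if
$\Re y\le0$, and $\theta_y=\phi\,\mathrm{sign}(\Im y)$ otherwise. In
both cases $\Re(y\ee^{\ii\theta_y})\le0$, since
$a\pi/2<\phi<\pi/2$. Consider the equations
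\begin{equation}\label{int}
\begin{aligned}
Z_y(t)&=\ee^{-y(t-T)}\zeta_y+\int_T^t\ee^{y(s-t)}F_y(s,Z(s))\,\dd s
&&\text{for admissible }y,\\
Z_y(t)&=-\int_t^{t+\ee^{\ii\theta_y}\infty}\ee^{y(s-t)}F_y(s,Z(s))\,
\dd s&&\text{for other }y .
\end{aligned}
\end{equation}
The paths are straight and lie in $\Sigma$. We work with functions
continuous on $\Sigma$ and holomorphic inside, with the norm
$\sup_\Sigma\ee^{\kappa\Re(t-T)}|Z(t)|$. By \eqref{kappa} and the
choice of $\theta_y$, the free term has norm at most $|\zeta|$, and
each integral operator has norm at most $1/(\kappa\cos\phi)$,
independently of $T$.

Fix $T$ large and $\varrho$ small. For small $\zeta$, the right side
of \eqref{int} is a contraction of the ball of radius $\varrho$. Its
fixed point has norm $O(|\zeta|)$ and solves the differential
equation. By uniqueness, $Z_{\bar y}(\bar t)=\overline{Z_y(t)}$, so
the corresponding $w^\zeta$ is real on the real axis. The function
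$w_0^\zeta$ determines $w^\zeta$ through \eqref{sys}, and hence
determines $\zeta_y=Z_y(T)$.

Since $\alpha<\beta$, there is $R$ such that $w^\zeta$ is defined in
the unit disc about every $\lambda\in\Omega$ with $|\lambda+1|\ge R$.
By Cauchy's estimates, $w^\zeta$ and its first $n$ derivatives are
$O(|\zeta|\exp(-c|\lambda|^a))$ at these points, for some $c>0$.

It remains to cover the compact sector
$\Omega'=\Omega\cap\{|\lambda+1|\le R+1\}$. The right side of
\eqref{sys} is a polynomial in $\lambda,k,w$ that vanishes at $w=0$.
So, for small $\zeta$, the solution continues along the real axis to
$-1$ and remains $O(|\zeta|)$. Picard iteration from $-1$, along the
segments $[-1,\lambda]$, then gives a solution that is continuous on
$\Omega'$, holomorphic inside, and $O(|\zeta|)$. The two solutions
agree on a real interval, and hence on
$\Omega'\cap\{|\lambda+1|\ge R\}$. Finally, by \eqref{sys}, the
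derivatives of $w^\zeta$ up to order $n$ are polynomials in
$\lambda,k,\dots,k^{(n-1)},w^\zeta$ that vanish at $w^\zeta=0$. They
are therefore continuous and $O(|\zeta|)$ on $\Omega'$.

(b) Replace $F$ in \eqref{int} by its linear part. The new fixed point
is linear in $\zeta$. It gives a decaying solution of \eqref{lin},
which is nonzero if $\zeta\ne0$. By the contraction estimate it
differs from the old fixed point by $O(|\zeta|^2)$. By smooth
dependence on initial values, the same is true of the corresponding
solutions at $\lambda=0$.

Under the extra assumption every decaying solution arises in this way.
Indeed, it satisfies the first line of the linear version of
\eqref{int} on $[T,\infty)$, with $\zeta_y=Z_y(T)$. In the second line
we now have $\Re y\le0$ and $\theta_y=0$. The two sides differ by a
multiple of $\ee^{-yt}$ that tends to zero, so they are equal. The
same contraction estimate, on the half-line $[T,\infty)$, shows that
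these equations have only one solution of order $\ee^{-\kappa t}$.
\end{proof}

\begin{thm}\label{fam}
Let $L\ge8$ and $0<a<a_L$, and let $d\ge2$ be the number of zeros of
$P_{L-1}$ satisfying \eqref{adm}. There is a family of distinct,
mutually $L$-equivalent distributions, indexed by a ball in
$\mathbb R^d$. Their densities are asymptotic to one positive multiple
of $x^{a-1}$ as $x\downarrow0$, and are $O(\ee^{-x})$ as $x\to\infty$.
\end{thm}

\begin{proof}
Apply Lemma \ref{man}(a) to $k_B$. By Lemma \ref{pos}, for small
$\zeta$ the function $k_B+\lambda w_0^\zeta$ belongs to a distribution
with the stated behaviour. By Lemma \ref{ode}, this distribution is
$L$-equivalent to $B$.
\end{proof}

\begin{thm}\label{var}
For every $L\ge8$ there are two $L$-equivalent distributions with
different variances, both having densities that are $O(\ee^{-x})$ as
$x\to\infty$.
\end{thm}

\begin{proof}
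Take $a$ so small that all zeros with positive real part are
admissible. We first find a regular $k$ close to $k_B$ for which
\eqref{lin} has a decaying solution with $w_0(0)\ne0$.

Choose $\gamma>a$ with $\gamma\beta<\pi/2$. For $\mu>0$ put
$\eta(\lambda)=\exp(-\mu(\lambda+2)^\gamma)$. Then
$\eta\in\mathcal U$, and $k_\varepsilon=k_B+\varepsilon\eta$ is
regular with the same constant $K$. Let $w$ be a nonzero decaying
solution of \eqref{lin} for $k_B$, and let $\Phi$ be the fundamental
matrix of that system with $\Phi(0)=I$. The rescaled system has
bounded coefficients for $t\ge1$, so $\Phi$ and $\Phi^{-1}$ are
$O(\exp(C\lambda^a))$ on $[0,\infty)$. Hence the kernel of the
equation
\[
q(\lambda)=w(0)-\int_\lambda^\infty
\Phi^{-1}\,[M(k_\varepsilon)-M(k_B)]\,\Phi\,q\,\dd s
\]
is $O(\varepsilon\exp(-\mu s^\gamma/2))$. For small $\varepsilon>0$
the equation has a solution
$q=w(0)+O(\varepsilon\exp(-\mu\lambda^\gamma/3))$. Then
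$\widetilde w=\Phi q$ is a decaying solution of \eqref{lin} for
$k_\varepsilon$, and
\[
\widetilde w_0(0)=w_0(0)-\varepsilon\int_0^\infty\eta\,w_0\,\Xi\,\dd s
+O(\varepsilon^2),\qquad
\Xi=\sum_{i=1}^ni\,c_i\,k_B^{i-1}(\Phi^{-1})_{0,i-1}.
\]
The functions $w_0$ and $\Xi$ are analytic and do not depend on $\mu$.
We have $w_0\not\equiv0$ because $w\not\equiv0$, and
$\Xi(0)=c_1\ne0$. So $w_0\Xi\not\equiv0$. By uniqueness of the Laplace
transform in the variable $(s+2)^\gamma$, the last integral is nonzero
for some $\mu$. Fix this $\mu$. Then $\widetilde w_0(0)\ne0$ for all
small $\varepsilon>0$.

Fix such an $\varepsilon$ and apply Lemma \ref{man} to
$k_\varepsilon$. It gives arbitrarily small $\zeta$ with
$w_0^\zeta(0)\ne0$. If $\varepsilon$ and $\zeta$ are small enough,
then by Lemmas \ref{pos} and \ref{ode} the functions $k_\varepsilon$
and $k_\varepsilon+\lambda w_0^\zeta$ belong to $L$-equivalent
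distributions with the required tails. A distribution with transform
$1/(1+\lambda k)$ has mean $k(0)$ and variance $k(0)^2-2k'(0)$. The
two variances therefore differ by $2w_0^\zeta(0)\ne0$.
\end{proof}

\section{\bf Solution of the identification problem}
Theorems \ref{small}--\ref{exp}, \ref{fam} and \ref{var} together give
the following answer to our question.

\begin{thm}\label{main}
Let $B_2$ be given, and let $B_1$ range over the distributions on
$(0,\infty)$ with finite mean. Suppose that $p_1$ and $p_2$ are known
on an interval of input rates with $\rho_2<1$.

$\bullet$ If they are known at a capacity $1\le L\le7$, they determine
$B_1$.

$\bullet$ If they are known at a capacity $L\ge8$, they determine the
mean of $B_1$, but in general not its variance. Let $a_L\in(0,1)$ be
given by \eqref{aL}. They determine $B_1$ if
\[
\liminf_{x\downarrow0}B_1(x)/x^a<\infty\quad\text{for some }a>a_L,
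\]
in particular if $B_1$ has a bounded density near zero. For each
$a\in(0,a_L)$ there is a distribution with $B_1(x)\sim cx^a$, $c>0$,
and with an exponentially decaying tail, which they do not determine.

$\bullet$ If they are known at two different capacities, they
determine $B_1$.
\end{thm}

\begin{cor}
Theorem \ref{main} remains true if $(p_1,p_2)$ is replaced by either
of the following:

{\rm(i)} the loss probability of the $M/GI/1$ queue with $L$ waiting
places and service distribution $B_1$, on any interval of arrival
rates;

{\rm(ii)} the loss probability of the $GI/M/1$ queue with room for $L$
customers in all and interarrival distribution $B_1$, on any interval
of service rates.
\end{cor}

\begin{proof}
In (i), a busy cycle contains on average $1+\rho_1Q_L$ arrivals, of
which $Q_L$ are served. The loss probability $p$ is therefore analytic
in $\lambda$ and satisfies $1/(1-p)=b_1\lambda+1/Q_L$. Since
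$Q_L\ge1$, the behaviour as $\lambda\to\infty$ determines $b_1$, and
then $Q_L$. Conversely, $Q_L$ determines $p$ by Lemma \ref{eq}. In
(ii), the loss probability at service rate $\lambda$ is
$1/Q_L(\lambda)$; see \cite{Mi} and \cite[Section 4]{A10}.
\end{proof}

We return to the control problem of \cite{A07}, whose cost is
$J=L(j_1p_1+j_2p_2)$. Suppose that the output is controlled by
changing its speed, so that $B_1(x)$ becomes $B_1(x/\theta)$. This
replaces $Q_L(\lambda)$ by $Q_L(\theta\lambda)$. At capacity $L$, the
two distributions of Theorem \ref{var} therefore have the same cost
for every input rate, every speed and all $j_1,j_2>0$. But at
$\rho_1=1$, as the capacity tends to infinity, the cost tends to
\[
\frac{\lambda^2}2\Big(j_1+j_2\frac{\rho_2}{1-\rho_2}\Big)
\int_0^\infty x^2\,\dd B_1(x)
\]
by \cite[(4.1)]{A07}, and this limit differs for the two
distributions. Complete knowledge of the damage probabilities at one
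capacity $L\ge8$ thus does not in general determine the limiting cost
of a large dam.

\section{\bf Concluding remarks}
The zeros of $P_{L-1}$ enter the solution in three ways. The signs of
their real parts separate $L\le7$ from $L\ge8$. Their smallest
argument gives the critical exponent. Their arithmetic gives
uniqueness from two capacities.

We have not decided the borderline case, in which $B_1(x)$ is of order
$x^{a_L}$, and we have not treated distributions with an atom at zero.
The uniqueness theorems concern exact data and use analytic
continuation, so they give no bound on the effect of measurement
errors.

\end{document}
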